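\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}[theorem]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pp}{\mathsf{pp}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\one}{\mathbf{1}}

\title{Efficient Private Algorithms for Large-Margin Halfspaces\\ Cannot Be Kernelized}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A halfspace with margin $\gamma$ can be learned to error $\alpha$ with $(\eps,0)$-differential privacy from $\tilde O(1/\alpha\eps\gamma^2)$ examples, efficiently if the features are given explicitly. We show that this fails when the features are given by a kernel. Assuming the hardness of Learning with Errors (LWE), the sample complexity of polynomial-time $(\eps,\delta)$-private learning with efficiently computable kernels is $\Theta(1/\alpha\delta\gamma^2)$. Thus no efficient general-purpose learner does better than publishing a random $\delta$ fraction of its sample. The same construction separates efficient PAC learning from efficient private PAC learning under LWE, using a class that is efficiently learnable online with three mistakes. Previous separations relied on obfuscation or multilinear maps. It also shows that an exact empirical risk minimization oracle does not suffice for efficient private learning.
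\end{abstract}

\section{Introduction}

A large margin removes the dimension from the problem of learning a halfspace in two ways. First, about $1/\alpha\gamma^2$ examples suffice to reach error $\alpha$ at margin $\gamma$, however many features there are. Second, the features never have to be written down. The Perceptron algorithm and the support vector machine use the feature map $\phi$ only through the \emph{kernel} $K(x,x')=\langle\phi(x),\phi(x')\rangle$, so they are efficient whenever $K$ is. This is the \emph{kernel trick}. The classifier it produces has the form $\mathrm{sign}(\sum_i c_iK(x_i,\cdot))$, and so its description contains training examples.

Nguy\~{\^e}n, Ullman, and Zakynthinou~\cite{NUZ20} showed that the first advantage survives under \emph{differential privacy (DP)}~\cite{DMNS06}. Their learners use $\tilde O(1/\alpha\eps\gamma^2)$ examples in any dimension. However, they begin by randomly projecting the feature vectors, which takes time at least linear in the dimension. For particular kernels, such as Gaussian and polynomial kernels, the projection can be replaced by a specially designed sketch~\cite{BMS22}. No efficient private learner is known for general kernels.

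This is an instance of a question that goes back to the definition of private learning~\cite{KLNRS08}: \emph{can everything that is efficiently learnable be learned efficiently and privately?} Bun and Zhandry~\cite{BZ16} gave a negative answer using order-revealing encryption, a primitive that is known only from obfuscation or multilinear maps. Their hard class consists of encrypted thresholds. This leaves open the possibility that privacy is computationally cheap for problems as benign as classification with a constant margin. It also leaves open whether a separation requires such powerful cryptography.

\subsection{Results}

We settle both points under the Learning with Errors (LWE) assumption. Our main result (Theorem~\ref{th:LB}) is that every polynomial-time $(\eps,\delta)$-DP learner for large-margin halfspaces with general kernels needs
\[
n=\Omega\left(\frac{1}{\alpha\delta\gamma^2}\right)
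\]
examples. This is the bound of~\cite{NUZ20} with $\delta$ in the place of $\eps$. In particular, there is no polynomial-time learner when $\delta$ is zero or negligible, even for constant $\alpha,\gamma,\eps$. The bound is tight, since it is attained by running the Perceptron algorithm on a random $\delta$ fraction of the sample (Theorem~\ref{th:UB}). Table~\ref{table:results} summarizes the situation.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
 & Sample Complexity & Time Polynomial in & Privacy\\
\hline
\cite{NUZ20} & $\tilde O(1/\alpha\eps\gamma^2)$ & number of features & $(\eps,\delta)$\\
\hline
Theorem~\ref{th:UB} & $O(1/\alpha\delta\gamma^2)$ & size of the kernel circuit & $(0,\delta)$\\
\hline
Theorem~\ref{th:LB} & $\Omega(1/\alpha\delta\gamma^2)$ & size of the kernel circuit & $(\eps,\delta)$\\
\hline
\end{tabular}
\caption{Efficient private learning at margin $\gamma$ with constant confidence. The first row hides polylogarithmic factors, including factors of $\log(1/\delta)$. The last row assumes LWE.}
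\label{table:results}
\end{table}

The lower bound asks little of the learner. It receives the code of the kernel, which is exactly positive semidefinite on all strings, and it may output any circuit. Privacy is needed only for genuine kernels and for samples that are separable with the promised margin. Behind the bound is an attack (Theorem~\ref{th:trace}) that identifies a training example from any efficiently computed classifier that noticeably beats random guessing. The attack only evaluates the classifier, so obfuscating the classifier does not help. Our kernels are cryptographic constructions, and we make no claim about any kernel used in practice.

The construction has two consequences for private learning in general, again under LWE.
\begin{itemize}
\item There is a concept class of Littlestone dimension one that has a polynomial-time online learner making at most three mistakes, but has no polynomial-time private PAC learner (Theorem~\ref{th:PAC}). To our knowledge, this is the first separation of efficient learning from efficient improper private learning that is based on LWE.
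\item There are privately learnable classes for which exact weighted empirical risk minimization (ERM) takes polynomial time, but private learning does not (Theorem~\ref{th:ERM}). Hence there is no general efficient reduction from private learning to ERM. This answers the learning version of a question of Neel, Roth, and Wu~\cite{NRW19}.
\end{itemize}

The construction has three ingredients. First, each example carries an encryption of its label, together with traitor-tracing keys that decrypt \emph{every example except itself}. One training example is then enough to classify all the others, and an accurate classifier must in effect contain the keys of some training example. Second, we trace these keys by evaluating the classifier on \emph{probes}, whose ciphertexts move gradually from one label to the other. We give the probes feature vectors of bounded norm, so that they are legitimate points of the domain.

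The third ingredient resolves the main difficulty. The inner product of two probes depends on information that tracing requires to be hidden, and yet the kernel must compute it. We let \emph{any two probes jointly reveal the master secret}. The learner sees no probes, and the classifier sees one at a time and answers with one bit. We share the secret in a way that such answers cannot detect.

\subsection{Related Work}

Private kernel classifiers were first studied in~\cite{CMS11,RBHT12}, using random features for shift-invariant kernels. Bassily, Mohri, and Suresh~\cite{BMS22} obtained dimension-independent margin guarantees for these kernels and for others that admit oblivious sketches. Jain and Thakurta~\cite{JT13} treat general kernels in models where the data holder answers prediction queries instead of releasing a classifier. Our lower bound does not apply to such stateful interfaces. Balcan, Blum, and Vempala~\cite{BBV06} showed that a black-box kernel cannot be converted into a short margin-preserving feature map without access to the data distribution. That result excludes one approach to private learning, whereas ours excludes all efficient ones.

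The closest work is that of Bun and Zhandry~\cite{BZ16}. Bun, Cohen, and Desai~\cite{BCD24} strengthened it, under assumptions of the kind used to build obfuscation, to a class with an efficient online learner making polynomially many mistakes. Obfuscation can be based on a combination of well-studied assumptions~\cite{JLS21}, but is not known from LWE alone. We borrow two ideas from~\cite{BZ16}: certifying examples with zero-knowledge proofs, and bounding the square of a classifier's advantage by an experiment with two challenge ciphertexts. Their comparison hypotheses also appear to yield an analogue of Theorem~\ref{th:ERM} from order-revealing encryption. When running time is ignored, total binary classes are privately learnable exactly when they are online learnable~\cite{ALMM19,BLM20}; see~\cite{MY26} for recent quantitative bounds.

The connection between traitor tracing and privacy is due to Dwork et al.~\cite{DNRRV09}, who used it to show hardness of \emph{query release}. That hardness is now known from one-way functions~\cite{KMUW18}. It does not directly apply to learning, where accuracy is required only on the training distribution and the non-private problem must be easy for every distribution. We use private linear broadcast encryption, which was introduced by Boneh, Sahai, and Waters~\cite{BSW06} and constructed from LWE by Goyal, Koppula, and Waters~\cite{GKW18}.

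Several smaller tools are also adapted from earlier work. Selecting keys by the bits of an identity is familiar from~\cite{DDN00}, and removing decryption errors by masking pseudorandom coins from~\cite{DNR04}. Our feature map uses the dyadic decomposition from private counting~\cite{DNPR10}. Our secret sharing is a many-party variant of inner-product leakage-resilient storage~\cite{CG88,DDV10}.

\section{Preliminaries}

All asymptotics are in a security parameter $\lambda$. An adversary or learner is \emph{efficient} if it is a randomized circuit family of size $\poly(\lambda)$. The algorithms that we construct are uniform. We write $\negl$ for a quantity that is $\lambda^{-\omega(1)}$. Because adversaries are non-uniform, a single negligible bound holds for all adversaries of a given polynomial size.

\subsection{Learning Halfspaces with Kernels}

A \emph{kernel of size $s$} is a Boolean circuit with at most $s$ gates that computes a function $K:\{0,1\}^d\times\{0,1\}^d\to\mathbb{Q}$ of the form $K(x,x')=\langle\phi(x),\phi(x')\rangle$, where every $\phi(x)$ is a unit vector in a Euclidean space. A distribution $D$ on $\{0,1\}^d\times\{\pm1\}$ has \emph{margin $\gamma$} if there is a unit vector $\mathbf{w}$ with $y\langle\mathbf{w},\phi(x)\rangle\ge\gamma$ on the support of $D$. A \emph{classifier} is a circuit $h:\{0,1\}^d\to\{\pm1\}$, and $\err_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$.

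\begin{definition}[Kernel learner]
An algorithm $\mathcal{A}$ is an \emph{$(\alpha,\beta,\gamma)$-learner for kernels of size $s$} with sample complexity $n$ if, for every such kernel $K$ and every distribution $D$ with margin $\gamma$, the classifier $\mathcal{A}(K,S)$ has error at most $\alpha$ with probability at least $1-\beta$ when $S\sim D^n$.
\end{definition}

An \emph{$(\alpha,\beta)$-PAC learner} for a class of Boolean functions is defined in the same way, with $D$ ranging over the distributions labeled by a member of the class. Its output may be any classifier.

\subsection{Differential Privacy}

\begin{definition}[Differential Privacy,~\cite{DMNS06}]
An algorithm $\mathcal{A}$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\mathcal{A}(S)\in O]\le e^\eps\Pr[\mathcal{A}(S')\in O]+\delta$ for every set $O$ of outputs and all samples $S,S'$ that differ in one example.
\end{definition}

The kernel is public. A kernel learner is $(\eps,\delta)$-DP if $\mathcal{A}(K,\cdot)$ is $(\eps,\delta)$-DP for every kernel $K$.

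\subsection{Cryptographic Tools}

By \emph{LWE} we mean the assumption that Learning with Errors~\cite{Regev09} with subexponential modulus-to-noise ratio is hard for efficient adversaries. We use it only through the results in this subsection.

A \emph{private linear broadcast encryption (PLBE)} scheme for $N$ users has five algorithms, each running in time $\poly(\lambda,\log N)$. Setup produces a public key and a master key. Key generation uses the master key to produce a key for an index $i\in[N]$. The algorithm $\mathsf{Enc}(y)$ encrypts $y\in\{\pm1\}$ using the public key. The algorithm $\mathsf{TrEnc}(y,\tau)$, for $0\le\tau\le N$, encrypts $y$ using the master key. Decryption is deterministic. Except with negligible probability, key $i$ decrypts $\mathsf{Enc}(y)$ to $y$, and decrypts $\mathsf{TrEnc}(y,\tau)$ to $y\cdot\one\{i>\tau\}$, where $0$ stands for rejection.

Put $M=2N+3$, and number the following kinds of ciphertext as \emph{stages} $0,1,\dots,M$:
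\[
\mathsf{Enc}(+1),\ \mathsf{TrEnc}(+1,0),\dots,\mathsf{TrEnc}(+1,N),\ \mathsf{TrEnc}(-1,N),\dots,\mathsf{TrEnc}(-1,0),\ \mathsf{Enc}(-1).
\]
Let $\val_s(i)$ be the intended result of decrypting stage $s$ with key $i$. It always has the form $\pm\one\{i>\tau\}$, and $\val_0\equiv1$, $\val_M\equiv-1$. A transition between consecutive stages is \emph{owned} by $i$ if it moves the threshold between $i-1$ and $i$. The remaining three transitions have no owner.

\begin{theorem}[\cite{GKW18}]\label{th:PLBE}
Under LWE there is a PLBE scheme with the following property for every $N\le\poly(\lambda)$ and $s\in[M]$. Give an efficient adversary the public key, one key for each index other than the owner of the transition from $s-1$ to $s$, and two independently generated ciphertexts of stages $s-e_1$ and $s-e_2$. Then its views for the four choices of $(e_1,e_2)\in\{0,1\}^2$ are computationally indistinguishable.
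\end{theorem}

In~\cite{GKW18} these properties are called $1$-query normal hiding, index hiding, and message hiding. There the adversary obtains one $\mathsf{TrEnc}$ ciphertext besides the challenge, and the form above follows by changing one ciphertext at a time. Their syntax lists all $N$ keys as an output of setup, but the construction generates each key separately from the master key in time $\poly(\lambda,\log N)$.

We assume that each decryption errs with probability at most $2^{-6\lambda}$, over setup, key generation, and encryption. To arrange this, run $O(\lambda)$ independent copies and decrypt by plurality. Theorem~\ref{th:PLBE} is preserved, by a hybrid argument over the copies.

\begin{theorem}[\cite{PS19,FLS99}]\label{th:NIZK}
Under LWE, every NP relation has a non-interactive proof system, with a common reference string and a deterministic verifier, that satisfies the following for statements of any fixed polynomial length.
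\begin{enumerate}
\item Honestly generated proofs are always accepted.
\item Except with negligible probability over the reference string, no false statement has an accepted proof.
\item An efficient simulator generates a reference string with a trapdoor, and generates each proof from the trapdoor, the statement, and fresh coins. An efficient adversary who submits polynomially many true statements with witnesses cannot distinguish the real string and proofs from the simulated ones.
\end{enumerate}
\end{theorem}

We also use three standard consequences of one-way functions: pseudorandom functions~\cite{GGM86}, efficiently invertible pseudorandom permutations~\cite{LR88}, and computationally hiding commitments that are perfectly binding for all but a negligible fraction of their public parameters~\cite{Naor91}. We take every pseudorandom function to have exactly uniform and pairwise independent values. This is achieved by adding to it an independently keyed pairwise independent function.

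\section{An Efficient Algorithm by Subsampling}

We start with the algorithm that will turn out to be optimal. It protects an example only by being unlikely to use it.

\begin{algorithm}[H]
\caption{$\mathcal{A}_{\alpha,\beta,\gamma}(K,S)$}
\begin{algorithmic}[1]
\State Let $m=\lceil1/\alpha\beta\gamma^2\rceil$. Draw $(x_1,y_1),\dots,(x_m,y_m)$ from $S$ without replacement.
\State Let $g_1=0$. For $i<m$, let $g_{i+1}=g_i+\one\{y_ig_i(x_i)\le0\}\cdot y_iK(x_i,\cdot)$.
\State Return $\mathrm{sign}(g_i)$ for a uniformly random $i\in[m]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sample complexity and privacy]\label{th:UB}
With $n=\lceil m/\delta\rceil=O(1/\alpha\beta\delta\gamma^2)$ examples, $\mathcal{A}_{\alpha,\beta,\gamma}$ is a $(0,\delta)$-DP $(\alpha,\beta,\gamma)$-learner for kernels of any size $s$, and runs in time $\poly(s,n)$.
\end{theorem}

\begin{proof}
A given position of $S$ is drawn with probability $m/n\le\delta$, and otherwise it has no effect on the output. This proves privacy. The drawn examples are independent samples from $D$, on which the Perceptron algorithm makes at most $1/\gamma^2$ mistakes. So the expected error of the output is at most $1/m\gamma^2\le\alpha\beta$, and Markov's inequality gives the accuracy guarantee.
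\end{proof}

\section{A Kernel for Encrypted Examples}\label{sec:kernel}

Let $N$ be a power of two with $4\le N\le2^{\lambda/2}$, and put
\[
\ell=2\lambda,\qquad A=6\ell,\qquad T=A\ell M.
\]
For large $\lambda$ we have $T<2^\lambda$. An \emph{identity} is a string $u\in\{0,1\}^\ell$. Its \emph{index} $\iota(u)\in[N]$ is one plus the integer written in its first $\log_2N$ bits.

Each identity will carry an $A\times\ell$ array of ciphertexts, whose stages are determined by a \emph{type} $t\in\{0,\dots,T\}$. At type $0$ every cell has stage $0$. As the type increases, we visit the cells row by row and advance each from stage $0$ to stage $M$. Formally, cell $(k,j)$ has stage
\[
s_{k,j}(t)=\min\big\{M,\ \max\{0,\ t-((k-1)\ell+j-1)M\}\big\}.
\]
\emph{Step} $t\in[T]$ is the change from type $t-1$ to type $t$. It advances a single cell by one stage, while all other cells have stage $0$ or $M$. The \emph{owner} of the step is the owner of that transition, if there is one.

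For a field $\F$, let $\omega(\mathbf{a},\mathbf{b})=a_1b_2-a_2b_1+a_3b_4-a_4b_3$ on $\F^4$. This form is alternating and nondegenerate, and
\begin{equation}\label{eq:line}
\omega(\mathbf{a}+u\mathbf{b},\,\mathbf{a}+u'\mathbf{b})=(u'-u)\,\omega(\mathbf{a},\mathbf{b})\qquad\text{for all }u,u'\in\F.
\end{equation}

\begin{algorithm}[H]
\caption{$\mathsf{Gen}(1^\lambda,N)$}
\begin{algorithmic}[1]
\State Set up $2\ell$ independent copies of the PLBE scheme, named by $(j,\sigma)\in[\ell]\times\{0,1\}$.
\State Choose a pseudorandom permutation $\Pi$ of $\{0,1\}^\ell$ and pseudorandom functions $F_1,F_2,G$.
\State Let $\kappa$ consist of $N$, the public and master keys of all copies, and the keys of $\Pi,F_1,F_2$.
\State Let $\F$ be the field of order $q=2^{|\kappa|+6\lambda}$, and let $\bar\kappa\in\F\setminus\{0\}$ be $\kappa$ followed by $6\lambda$ ones.
\State Choose $(\mathbf{a},\mathbf{b})\in\F^4\times\F^4$ uniformly subject to $\omega(\mathbf{a},\mathbf{b})=\bar\kappa$.
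\State Let $Z$ consist of $\kappa,\mathbf{a},\mathbf{b}$, and the key of $G$.
\State Let $\pp$ consist of a commitment to $Z$, its parameters, and a reference string for proofs.
\State Return the public string $\pp$ and the secret $Z$, along with the opening of the commitment.
\end{algorithmic}
\end{algorithm}

We regard identities as distinct elements of $\F$, and $G$ takes values in $\F^4$. Write $\Pi^{-1}(u)=(t,\rho)$ with $t,\rho\in\{0,1\}^\lambda$, and read $t$ as an integer. The type of $u$ is $t(u)=\min\{t,T\}$. We call $u$ \emph{regular} if its type is $0$ or $T$, and give it the label $y(u)=+1$ or $y(u)=-1$, respectively. Every other identity is a \emph{probe}. The secret $Z$ determines a \emph{record} $R_u$ with three parts.
\begin{enumerate}
\item \emph{Keys.} For each $j\in[\ell]$, the key for index $\iota(u)$ in copy $(j,u_j)$. The keys for index $i$ in the $2\ell$ copies are generated with disjoint blocks of $F_1(i)$ as coins.
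\item \emph{Ciphertexts.} For each cell $(k,j)$, a ciphertext of stage $s_{k,j}(t(u))$ in copy $(j,1-u_j)$. These are generated with disjoint blocks of $F_2(u)$ as coins.
\item \emph{A share.} This is $\mathbf{z}_u=\mathbf{a}+u\mathbf{b}$ if $u$ is a probe, and $\mathbf{z}_u=G(u)$ if $u$ is regular.
\end{enumerate}

A \emph{point} is a string $x=(u,R,\pi)\in\{0,1\}^d$. It is \emph{valid} if $\pi$ is an accepted proof that the commitment opens to a secret under which $R$ is the record of $u$. A valid point inherits the index and type of its identity. We pad so that all lengths and running times above are fixed polynomials in $\lambda$ that \emph{do not depend on $N$}. This will allow us to choose $N$ after the learner is fixed.

Let $D_t$ be the distribution of $(u,R_u,\pi)$, where $u=\Pi(t,\rho)$ for uniform $\rho$ and $\pi$ is an honest proof. The \emph{data distribution} $D$ outputs $(x,+1)$ with $x\sim D_0$ or $(x,-1)$ with $x\sim D_T$, each with probability $1/2$.

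Two operations are available on the records of distinct identities $u,u'$. Let $j=j(u,u')$ be the first position where they differ. Then $u'$ holds a key in the copy used by column $j$ of the array of $u$. To \emph{read $u$ with $u'$}, decrypt that column and average the results. The intended outcome is
\begin{equation}\label{eq:read}
v_u(u')=\frac1A\sum_{k=1}^{A}\val_{s_{k,j}(t(u))}(\iota(u')).
\end{equation}
If $u$ is regular, then $v_u(u')=y(u)$ for every $u'\ne u$. To \emph{unlock} the pair, compute $\omega(\mathbf{z}_u,\mathbf{z}_{u'})/(u'-u)$, and declare success if it ends in $6\lambda$ ones. By~\eqref{eq:line}, unlocking two probes succeeds and reveals $\kappa$.

We call $\pp$ \emph{good} if the following hold:
\begin{enumerate}
\item[(i)] the commitment opens only to $Z$, and every valid point $(u,R,\pi)$ has $R=R_u$;
\item[(ii)] for all $u\ne u'$, reading $u$ with $u'$ gives $v_u(u')$;
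\item[(iii)] for all $u\ne u'$, unlocking succeeds only if both are probes.
\end{enumerate}

\begin{lemma}\label{lem:good}
For $N\le\poly(\lambda)$, the string $\pp$ is good with probability $1-\negl$.
\end{lemma}

The proof is a union bound and appears in Appendix~\ref{app:proofs}. We can now define the kernel. The sparse vectors $\mathbf{f}_u$ in line 3 are specified in the proof of Theorem~\ref{th:kernel}.

\begin{algorithm}[H]
\caption{$K_\pp(x,x')$, for points with identities $u$ and $u'$}
\begin{algorithmic}[1]
\State If either point is invalid, return $\one\{x=x'\}$.
\State If $u=u'$, return $1$.
\State If unlocking succeeds, use $\kappa$ to compute $t(u)$ and $t(u')$, and return $\frac14\langle\mathbf{f}_u,\mathbf{f}_{u'}\rangle$.
\State Otherwise read each point with the other, and return $\frac14\,v_u(u')\,v_{u'}(u)\,\big(1+\frac{j(u,u')-1}{\ell}\big)$.
\end{algorithmic}
\end{algorithm}

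\begin{theorem}[Kernel and margin]\label{th:kernel}
If $\pp$ is good, then $K_\pp$ is a kernel, and $D$ has margin $1/2$. The circuit $K_\pp$ can be constructed from $\pp$ in time $\poly(\lambda)$, independently of $N$.
\end{theorem}

\begin{proof}
A \emph{cylinder} is the set of identities with a given prefix. Give the cylinder of all identities weight $\theta_C=1$, and every other cylinder weight $\theta_C=1/\ell$. Consider real vectors indexed by cylinders, with the inner product $\langle\mathbf{f},\mathbf{g}\rangle=\sum_Cf_Cg_C/\theta_C$. Let $\mathbf{r}_u$ have coordinates $\theta_C\one\{u\in C\}$. Then
\begin{equation}\label{eq:rep}
\langle\mathbf{f},\mathbf{r}_u\rangle=\sum_{C\ni u}f_C,\qquad\|\mathbf{r}_u\|^2=2,\qquad\langle\mathbf{r}_u,\mathbf{r}_{u'}\rangle=1+\frac{j(u,u')-1}{\ell}\quad\text{for }u\ne u'.
\end{equation}

\begin{claim}\label{cl:features}
For each $u$ there is a rational vector $\mathbf{f}_u$ with $O(\ell)$ nonzero coordinates, computable in time $\poly(\lambda)$ from $u,t(u),N$, such that $\|\mathbf{f}_u\|\le2$ and
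\[
\langle\mathbf{f}_u,\mathbf{r}_{u'}\rangle=v_u(u')\,\langle\mathbf{r}_u,\mathbf{r}_{u'}\rangle\qquad\text{for all }u'\ne u.
\]
For regular $u$ we may take $\mathbf{f}_u=y(u)\mathbf{r}_u$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:features}]
The regular case is immediate. Let $u$ be a probe, and let $(k^*,j^*)$ be the cell advanced in step $t(u)$. Earlier cells have stage $M$ and later cells have stage $0$. So the rows other than $k^*$ contribute to~\eqref{eq:read} a constant $\bar v=(A-2k^*+1)/A\in[-1,1]$.

The sets $C_j=\{u'\ne u:j(u,u')=j\}$, for $j\in[\ell]$, are cylinders that partition the identities other than $u$. On $C_j$ with $j\ne j^*$, row $k^*$ decrypts to a constant sign. On $C_{j^*}$ it decrypts to $\pm\one\{\iota(u')>\tau\}$ for some $\tau$. The set $\{u':\iota(u')>\tau\}$ is a disjoint union of at most $\ell$ cylinders, and hence so is its intersection with $C_{j^*}$. We can therefore compute a family $\mathcal{P}$ of at most $2\ell$ disjoint cylinders, each inside some $C_j$, and signs $\xi_C$, such that
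\begin{equation}\label{eq:pieces}
v_u(u')=\bar v+\frac1A\sum_{C\in\mathcal{P}}\xi_C\one\{u'\in C\}\qquad\text{for all }u'\ne u.
\end{equation}
For $C\in\mathcal{P}$ with $C\subseteq C_j$, put $g_C=\xi_C(1+(j-1)/\ell)$, and let all other coordinates of $\mathbf{g}$ be zero. Define $\mathbf{f}_u=\bar v\,\mathbf{r}_u+\mathbf{g}/A$. The required identity follows from~\eqref{eq:rep} and~\eqref{eq:pieces}. Finally $\|\mathbf{g}\|^2\le2\ell\cdot4\cdot\ell$, so $\|\mathbf{f}_u\|\le\sqrt2+\sqrt8/6<2$.
\end{proof}

Adjoin new orthonormal directions $\mathbf{e}_u$, one per identity, and $\mathbf{e}_x$, one per invalid point. Define the unit vectors
\[
\phi(x)=\begin{cases}\frac12\mathbf{f}_u+\sqrt{1-\|\mathbf{f}_u\|^2/4}\ \mathbf{e}_u&\text{if $x$ is valid with identity $u$,}\\ \mathbf{e}_x&\text{if $x$ is invalid.}\end{cases}
\]
Lines 1 and 2 return $\langle\phi(x),\phi(x')\rangle$. So does line 3, because by (i) and (iii) it recovers the true $\kappa$. In line 4 at least one identity is regular, say $u'$. Then $y(u')=v_{u'}(u)$, and the claim gives
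\[
\langle\mathbf{f}_u,\mathbf{f}_{u'}\rangle=y(u')\langle\mathbf{f}_u,\mathbf{r}_{u'}\rangle=v_{u'}(u)\,v_u(u')\,\langle\mathbf{r}_u,\mathbf{r}_{u'}\rangle.
\]
By (ii) and~\eqref{eq:rep}, line 4 also returns $\langle\phi(x),\phi(x')\rangle$. Every line takes time $\poly(\lambda)$.

For the margin, let $\mathbf{w}$ be the coordinate vector of the cylinder of all identities. It has norm one, and $\langle\mathbf{w},\phi(x)\rangle=y(u)/2$ for every valid point with a regular identity $u$.
\end{proof}

\section{A Tracing Algorithm}\label{sec:trace}

Given the secret, we look for steps at which the behavior of a classifier changes, and we accuse their owners.

\begin{algorithm}[H]
\caption{$\mathsf{Trace}(h)$}
\begin{algorithmic}[1]
\State Let $\eta=1/NT$.
\State For $t=0,\dots,T$, let $\hat\mu_t$ be the average of $h$ over $\lambda/\eta^2$ independent points from $D_t$.
\State Return the set of owners of the steps $t$ with $|\hat\mu_t-\hat\mu_{t-1}|\ge2\eta$.
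\end{algorithmic}
\end{algorithm}

Although two probes determine $\kappa$, bounded functions applied to their shares separately behave as if the shares were independent and uniform. The next lemma, proved in Appendix~\ref{app:proofs}, makes this precise.

\begin{lemma}\label{lem:mixing}
Let $\F$ be a field of characteristic two and order $q$. Fix $c\in\F\setminus\{0\}$, distinct $u,u'\in\F$, and functions $f,g:\F^4\to[-1,1]$. If $(\mathbf{a},\mathbf{b})$ is uniform subject to $\omega(\mathbf{a},\mathbf{b})=c$, then
\[
\big|\E[f(\mathbf{a}+u\mathbf{b})\,g(\mathbf{a}+u'\mathbf{b})]-\E[f]\E[g]\big|\le2/q,
\]
where $\E[f]$ and $\E[g]$ are uniform averages over $\F^4$.
\end{lemma}

\begin{theorem}[Tracing guarantee]\label{th:trace}
Assume LWE, and let $N,n\le\poly(\lambda)$. Run $\mathsf{Gen}(1^\lambda,N)$, draw $S\sim D^n$, and let an efficient algorithm compute a classifier $h$ from $\pp$ and $S$. With probability $1-\negl$, both of the following hold.
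\begin{enumerate}
\item Every element of $\mathsf{Trace}(h)$ is the index of a point of $S$.
\item If $\err_D(h)\le\frac12-\frac1N$, then $\mathsf{Trace}(h)$ is nonempty.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mu_t=\E_{x\sim D_t}[h(x)]$. Call step $t$ \emph{innocent} if it has no owner or its owner is not the index of a point of $S$, and let $I_t$ be the indicator of this event. The main part of the proof is the following claim.

\begin{claim}\label{cl:innocent}
Uniformly over $t\in[T]$, we have $\E[I_t(\mu_t-\mu_{t-1})^2]=\negl$.
\end{claim}

We first deduce the theorem. By the claim, Markov's inequality, and a union bound, with probability $1-\negl$ every innocent step has $|\mu_t-\mu_{t-1}|<\eta$. By Hoeffding's inequality, with probability $1-\negl$ we also have $|\hat\mu_t-\mu_t|\le\eta/2$ for all $t$. On these events no innocent step passes the test in line 3, which proves the first statement.

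For the second, note that $\err_D(h)=\frac12-\frac14(\mu_0-\mu_T)$. If this is at most $\frac12-\frac1N$, then some step has $|\mu_t-\mu_{t-1}|\ge4\eta$. That step is not innocent, so it has an owner, and it passes the test.

\begin{proof}[Proof of Claim~\ref{cl:innocent}]
Fix $t$. After $h$ is computed, choose uniform bits $e_1,e_2$, draw independent \emph{test points} $x_1\sim D_{t-e_1}$ and $x_2\sim D_{t-e_2}$, and put
\[
Y=I_t\cdot(-1)^{e_1+e_2}\,h(x_1)\,h(x_2).
\]
Then $\E[Y]=\frac14\E[I_t(\mu_t-\mu_{t-1})^2]$. The experiment that produces $Y$ is efficient. We modify it four times, and each modification changes $\E[Y]$ negligibly.

\emph{Hybrid 1.} Simulate the reference string and all $n+2$ proofs. All the statements are true and the experiment knows their witnesses, so Theorem~\ref{th:NIZK} applies.

\emph{Hybrid 2.} Commit to zeros in place of $Z$. The records are still computed from $Z$. The opening is no longer used, so the hiding property of the commitment applies.

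\emph{Hybrid 3.} In each test point that is a probe, replace the share by a fresh uniform element of $\F^4$ before simulating its proof. To justify this, condition in Hybrid 2 on all the randomness except $(\mathbf{a},\mathbf{b})$, including $\kappa$ and the coins of the simulator. The sample consists of regular points, so $\pp$, $S$, $h$, and $I_t$ are now fixed. The pair $(\mathbf{a},\mathbf{b})$ remains uniform subject to $\omega(\mathbf{a},\mathbf{b})=\bar\kappa$. The two proofs are simulated separately, so each $h(x_i)$ is a fixed function of the share of $x_i$ alone. For a regular test point we regard this function as constant. The two identities coincide with probability at most $2^{-\lambda}$, and otherwise Lemma~\ref{lem:mixing} applies. Thus $\E[Y]$ changes by at most $2/q+2\cdot2^{-\lambda}$.

\emph{Hybrid 4.} The pair $(\mathbf{a},\mathbf{b})$ is no longer used, so the keys of $\Pi,F_1,F_2,G$ are used only to evaluate these maps. Replace them by a random permutation and random functions. The $n+2$ inputs to $\Pi$ are distinct except with probability $O((n+2)^22^{-\lambda})$. Up to negligible statistical distance, we therefore reach the following experiment. One key is generated for each copy and index. Each of the $n+2$ points has an independent uniform identity, the keys prescribed for that identity, fresh ciphertexts for its intended type, an independent uniform share, and a simulated proof.

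It remains to show that $\E[Y]$ is negligible in this last experiment. Suppose that step $t$ advances cell $(k,j)$ from stage $s-1$ to stage $s$. Condition on everything generated before $e_1,e_2$ and the test points, including all keys. For $\sigma\in\{0,1\}$, let $\Delta_\sigma$ be the mean of $h$ on a test point of type $t$ minus its mean on a test point of type $t-1$, with the identity conditioned on $u_j=\sigma$ in both cases. The pairs $(e_1,x_1)$ and $(e_2,x_2)$ are conditionally independent and identically distributed, so
\begin{equation}\label{eq:split}
0\le\E[Y]=\frac14\E\Big[I_t\Big(\frac{\Delta_0+\Delta_1}{2}\Big)^2\Big]\le\frac18\big(\E[I_t\Delta_0^2]+\E[I_t\Delta_1^2]\big).
\end{equation}

Fix $\sigma$. We build an adversary for Theorem~\ref{th:PLBE} that treats its challenge scheme as copy $(j,1-\sigma)$. It generates the other copies and the simulated $\pp$ itself. It draws the identities and labels of $S$, and outputs $0$ if $I_t=0$. Otherwise it has every key needed for $S$. The ciphertexts in $S$ have stage $0$ or $M$, so they require only public keys. The adversary can thus construct $S$ and compute $h$.

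It then builds two test points with independent uniform identities subject to $u_j=\sigma$, placing one challenge ciphertext in cell $(k,j)$ of each. These points contain \emph{no key from copy $(j,1-\sigma)$}, and all their other ciphertexts have stage $0$ or $M$. So the adversary can complete them, and it outputs $h(x_1)h(x_2)$.

Let $W_{e_1e_2}$ be its expected output when the challenges have stages $s-e_1$ and $s-e_2$. Expanding the square gives
\[
\E[I_t\Delta_\sigma^2]=W_{00}-W_{01}-W_{10}+W_{11}.
\]
By Theorem~\ref{th:PLBE}, the four values $W_{e_1e_2}$ differ negligibly. Hence~\eqref{eq:split} is negligible. All the adversaries above have size bounded by one polynomial, independent of $t$, so the bound is uniform in $t$.
\end{proof}
With the claim established, the theorem follows.
\end{proof}

\section{A Sample Complexity Lower Bound for Efficient Learners}\label{sec:lb}

To obtain the correct dependence on $\alpha$ and $\gamma$, we combine independent copies of the construction. Run $\mathsf{Gen}(1^\lambda,N)$ independently $m$ times, obtaining strings $\pp_1,\dots,\pp_m$ and data distributions $D^{(1)},\dots,D^{(m)}$. For $p\in(0,1]$, define $D^*$ as follows. With probability $1-p$, output the fixed point $x_\star=(0,0^d)$ with label $+1$. Otherwise choose a uniform \emph{block} $b\in[m]$, draw $(x,y)\sim D^{(b)}$, and output $((b,x),y)$.

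\begin{lemma}\label{lem:attack}
Assume LWE, and let $m,n,e^\eps\le\poly(\lambda)$. Let $\mathcal{A}$ be an efficient algorithm that receives $\pp_1,\dots,\pp_m$ and $n$ examples. Suppose that, for every $N$ and all good $\pp_1,\dots,\pp_m$, it is $(\eps,\delta)$-DP, and on a sample from $D^*$ it has error at most $p/8$ with probability at least $1/2$. Then $np\delta\ge m/5$ for all sufficiently large $\lambda$.
\end{lemma}

\begin{proof}
Let $N$ be the least power of two that is at least $4\lambda e^\eps n^2$. It is polynomially bounded, and its choice does not affect the input length of $\mathcal{A}$. By Lemma~\ref{lem:good}, all the strings are good with probability $1-\negl$.

Draw $S\sim(D^*)^n$ and let $h=\mathcal{A}(S)$. Let $J_b$ be the output of the tracing algorithm of block $b$ on $h(b,\cdot)$. Theorem~\ref{th:trace} applies to each block: fix the assignment of sample positions to blocks, and let the adversary generate the other blocks itself. By a union bound, its conclusions hold in all blocks with probability $1-\negl$. For $i\in[n]$, let $E_i$ be the event that the $i$th example lies in some block $b\in[m]$ and its index belongs to $J_b$.

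We first use accuracy. If $\err_{D^*}(h)\le p/8$, then $h$ has error at most $1/4$ on at least $m/2$ blocks. In each such block $J_b$ is nonempty and consists of indices of examples from that block. Therefore
\begin{equation}\label{eq:many}
\sum_{i=1}^n\Pr[E_i]\ge\frac m4-\negl.
\end{equation}

We next use privacy. Let $S'$ be $S$ with its $i$th example replaced by a fresh draw from $D^*$. Let $E_i'$ be the event that the \emph{original} $i$th example lies in a block and that its index is accused there when we trace $\mathcal{A}(S')$. By Theorem~\ref{th:trace}, except with negligible probability this requires an example of $S'$ with the same block and index. Two independent examples from one block have the same index with probability at most $1/N+\negl$, because $\Pi$ is pseudorandom. So $\Pr[E_i']\le n/N+\negl$.

Now fix good strings with their secrets, the samples $S,S'$, and the tracing coins. If the $i$th point of $S$ is $x_\star$, then $E_i$ cannot occur. Otherwise, which happens with probability $p$, the events $E_i$ and $E_i'$ say that $\mathcal{A}(S)$ and $\mathcal{A}(S')$ lie in one and the same set of classifiers. Applying privacy and averaging gives
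\[
\Pr[E_i]\le e^\eps\Pr[E_i']+p\delta+\negl\le\frac{e^\eps n}{N}+p\delta+\negl.
\]
Summing over $i$ and comparing with~\eqref{eq:many} yields $np\delta\ge m/4-1/4\lambda-\negl\ge m/5$.
\end{proof}

\begin{theorem}[Lower bound]\label{th:LB}
Assume LWE. There is a polynomial $P$ with the following property. Let $\alpha\le1/8$, $\gamma\le1/4$, $\eps$, $\delta$, and $n$ be functions of $\lambda$ with $1/\alpha,1/\gamma,e^\eps,n\le\poly(\lambda)$. If there is an efficient $(\eps,\delta)$-DP $(\alpha,\frac12,\gamma)$-learner for kernels of size $P(\lambda/\gamma)$ with sample complexity $n$, then for all sufficiently large $\lambda$,
\[
n\delta\ge\frac{1}{320\,\alpha\gamma^2}.
\]
\end{theorem}

\begin{proof}
Let $m=\lfloor1/4\gamma^2\rfloor-1\ge1/8\gamma^2$ and $p=8\alpha$. Define
\[
K((b,x),(b',x'))=\begin{cases}K_{\pp_b}(x,x')&\text{if }b=b'\in[m],\\ \one\{(b,x)=(b',x')\}&\text{otherwise.}\end{cases}
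\]
Its size is at most $P(\lambda/\gamma)$ for a fixed polynomial $P$. If all the strings are good, then $K$ is a kernel by Theorem~\ref{th:kernel}. Indeed, we may place the feature spaces of the blocks in orthogonal subspaces, and give every remaining point its own direction.

Let $\mathbf{w}_b$ be a unit vector achieving margin $1/2$ in block $b$. The unit vector $(\phi(x_\star)+\sum_b\mathbf{w}_b)/\sqrt{m+1}$ achieves margin at least $1/(2\sqrt{m+1})\ge\gamma$ on $D^*$. So constructing $K$ and running the learner satisfies the hypotheses of Lemma~\ref{lem:attack}. We conclude that $8\alpha n\delta\ge m/5\ge1/40\gamma^2$.
\end{proof}

Both samples compared in the proof lie in the support of $D^*$. This is why privacy is needed only for samples that are separable with margin $\gamma$.

\section{Separations for Private PAC Learning}

In this section we give two consequences for total Boolean functions, with no margin promise on the distribution.

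\begin{theorem}[Efficient learning without efficient private learning]\label{th:PAC}
Assume LWE. There are classes $\mathcal{C}_\lambda$ of functions computed by circuits of size $\poly(\lambda)$ such that:
\begin{enumerate}
\item $\mathcal{C}_\lambda$ has Littlestone dimension at most one, and has a polynomial-time online learner that makes at most three mistakes. In particular, it is PAC learnable in polynomial time.
\item Every efficient $(\eps,\delta)$-DP $(\frac18,\frac12)$-PAC learner for $\mathcal{C}_\lambda$ with $\eps=O(\log\lambda)$ and sample complexity $n$ has $\delta\ge1/5n$ for all sufficiently large $\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
The class has one concept $c_\pp$ for each good $\pp$, over all allowed values of $N$. We set $c_\pp(\pp',x)=+1$ exactly when $\pp'=\pp$ and $x$ is a valid point of type $0$. This is well defined by (i), and it is computed by a small circuit containing the key of $\Pi$. Distinct concepts have disjoint positive sets, so the Littlestone dimension is at most one.

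The online learner predicts $-1$ until its first mistake. That mistake reveals $\pp$ and the record of an identity $u_0$ of type $0$. From then on, the learner predicts $-1$ if $\pp'\ne\pp$, if $x$ is invalid, or if the identity $u$ of $x$ has already produced a false positive. In the remaining cases it predicts $+1$ exactly when $u=u_0$ or $v_u(u_0)=1$. This rule is correct on every point except possibly the probes, and it errs at most once on each identity. After two more mistakes the learner therefore holds two distinct probes. It unlocks them, obtains $\Pi$, and never errs again.

For the second statement, apply Lemma~\ref{lem:attack} with $m=p=1$, attaching $\pp$ to every point. The resulting distribution is labeled by $c_\pp$.
\end{proof}

Since the Littlestone dimension is bounded, an inefficient private learner for $\mathcal{C}_\lambda$ needs a number of examples that depends only on the accuracy and privacy parameters~\cite{BLM20}. The obstacle is thus purely computational.

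An \emph{ERM oracle} for a class $\mathcal{H}$ receives arbitrary labeled examples $(x_i,y_i)$ with rational weights $w_i$. It returns a circuit for some $h\in\mathcal{H}$ that minimizes $\sum_iw_i\one\{h(x_i)\ne y_i\}$. A learner is \emph{oracle-efficient} if it is efficient when oracle calls have unit cost, and its guarantees hold with every ERM oracle. The learner is also given the public description of the class.

\begin{theorem}[No general reduction to ERM]\label{th:ERM}
Assume LWE. Each good $\pp$ describes a class $\mathcal{H}_\pp$ of $2^{O(\lambda)}$ functions on $\{0,1\}^d$ such that:
\begin{enumerate}
\item A single polynomial-time algorithm, given $\pp$, implements an ERM oracle for $\mathcal{H}_\pp$.
\item Suppose an oracle-efficient algorithm is an $(\eps,\delta)$-DP $(\frac18,\frac12)$-PAC learner for every $\mathcal{H}_\pp$, with $\eps=O(\log\lambda)$ and sample complexity $n$. Then $\delta\ge1/5n$ for all sufficiently large $\lambda$.
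\end{enumerate}
\end{theorem}

In contrast, for $\eps\le1$ the generic learner of~\cite{KLNRS08} learns $\mathcal{H}_\pp$ to constant error with $(\eps,0)$-DP from $O(\lambda/\eps)$ examples.

\begin{proof}
For an identity $u$ and a sign $y$, define $h_{u,y}$ as follows. It equals $-1$ on invalid points and $y$ on valid points with identity $u$. On a valid point with identity $u'\ne u$, it equals $+1$ if $v_{u'}(u)>0$ and $-1$ otherwise. A circuit for $h_{u,y}$ can be built from $\pp,u,y$, and the keys of $u$. Let $\mathcal{H}_\pp$ consist of these functions and the constant $-1$.

To implement the oracle, we list polynomially many members of $\mathcal{H}_\pp$ that realize all of its labelings of the input, and return the best one. Let $V$ be the set of identities of the valid input points. If $V$ is empty, the constant suffices. Otherwise we try to unlock every pair in $V$.

Suppose that no pair unlocks, so that $V$ contains at most one probe. We list the constant and all $h_{u,y}$ with $u\in V$, whose keys are in the input. Any $h_{u,y}$ with $u\notin V$ gives every regular $u'\in V$ its true label $y(u')$. If $V$ contains a probe $z$, this function therefore agrees on the input with $h_{z,+1}$ or with $h_{z,-1}$. If $V$ contains no probe, it agrees with $h_{u',y(u')}$ for any $u'\in V$. So the list is complete.

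Suppose instead that some pair unlocks. Then we know $\kappa$, and can compute the type and the keys of any identity. Cylinders are intervals in the lexicographic order. By~\eqref{eq:pieces}, we can cut the identities into $O(\ell|V|)$ intervals so that each $u'\in V$ forms its own interval and $v_{u'}$ is constant on each of the others. The labeling induced by $h_{u,y}$ then depends only on $y$ and on the interval containing $u$. We list the constant and the two functions for one identity from each interval. This proves the first statement.

With this oracle, an oracle-efficient learner becomes an efficient algorithm. The distribution $D$ is labeled by $h_{u,y(u)}$ for any regular $u$. Lemma~\ref{lem:attack} with $m=p=1$ now gives the second statement.
\end{proof}

\appendix
\section{Proofs of Sections~\ref{sec:kernel} and~\ref{sec:trace}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:good}}

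\begin{proof}
Property (i) fails with negligible probability, by the binding of the commitment and the soundness in Theorem~\ref{th:NIZK}. For the other two properties, condition on $\Pi$, which fixes all the types.

For (ii), fix $u\ne u'$ and a row $k$. The relevant key and ciphertext use coins from $F_1(\iota(u'))$ and $F_2(u)$. These coins are exactly uniform, and they are independent of each other and of the PLBE setups. So this decryption errs with probability at most $2^{-6\lambda}$. There are at most $A2^{4\lambda}$ choices of $(u,u',k)$, and hence (ii) fails with probability at most $A2^{-2\lambda}$.

For (iii), fix $u\ne u'$ with $u$ regular. The share $\mathbf{z}_u=G(u)$ is uniform and independent of $\mathbf{z}_{u'}$. If $u'$ is regular, this follows from pairwise independence. If $u'$ is a probe, it holds because $G$ is independent of $(\mathbf{a},\mathbf{b})$. The share of a probe is nonzero, since $\omega(\mathbf{a},\mathbf{b})\ne0$ makes $\mathbf{a},\mathbf{b}$ linearly independent. A regular share is zero with probability $q^{-4}$. Given $\mathbf{z}_{u'}\ne0$, the element $\omega(\mathbf{z}_u,\mathbf{z}_{u'})/(u'-u)$ is uniform in $\F$. So unlocking succeeds with probability at most $2^{-6\lambda}+q^{-4}$. A union bound over the at most $2^{4\lambda}$ pairs finishes the proof.
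\end{proof}

\subsection{Proof of Lemma~\ref{lem:mixing}}

\begin{proof}
The map $(\mathbf{a},\mathbf{b})\mapsto(\mathbf{a}+u\mathbf{b},\mathbf{a}+u'\mathbf{b})$ is a bijection of $\F^4\times\F^4$. By~\eqref{eq:line}, the image of our random pair is uniform on
\[
Q=\{(\mathbf{z},\mathbf{z}'):\omega(\mathbf{z},\mathbf{z}')=c'\},\qquad\text{where }c'=(u'-u)c\ne0.
\]
This set has $(q^4-1)q^3$ elements. Let $\Sigma=\sum_{(\mathbf{z},\mathbf{z}')\in Q}f(\mathbf{z})g(\mathbf{z}')$. Summing over the $q$ additive characters $\chi:\F\to\{\pm1\}$,
\[
\Sigma=\frac1q\sum_\chi\chi(c')\sum_{\mathbf{z},\mathbf{z}'}f(\mathbf{z})\,g(\mathbf{z}')\,\chi(\omega(\mathbf{z},\mathbf{z}')).
\]
The trivial character contributes $q^7\E[f]\E[g]$. For a nontrivial $\chi$, the $q^4\times q^4$ sign matrix with entries $\chi(\omega(\mathbf{z},\mathbf{z}'))$ has orthogonal rows, because $\omega$ is nondegenerate. Its spectral norm is therefore $q^2$. As vectors, $f$ and $g$ have Euclidean norm at most $q^2$, so the inner sum is at most $q^6$ in absolute value. It follows that $|\Sigma/q^7-\E[f]\E[g]|\le1/q$.

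The expectation in the lemma is $\Sigma/|Q|$. Since $|\Sigma|\le|Q|$ and $|Q|=q^7(1-q^{-4})$, it differs from $\Sigma/q^7$ by at most $q^{-4}$. The total error is at most $1/q+q^{-4}\le2/q$.
\end{proof}

\end{document}
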